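# The approach of the balanced Potts glass to the Random Energy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field $p$-state Potts glass with equally populated colours is studied in the limit $N\to\infty$ followed by $p\to\infty$. The first corrections to its Random Energy Model limit are obtained rigorously, with their constants, for the critical temperature and for the low temperature free energy down to $T=0$. Up to powers of $\ln p$, their relative size is $p^{-(3-2\sqrt2)}$. An explicit temperature $T_G$, of order $p^{2\sqrt2-5/2}(\ln p)^{(1-\sqrt2)/2}$, is also found. For fixed $\gamma\in(0,1)$ and large $p$, the one-step solution with $q_0=0$ is exact between $(1+\gamma)T_G$ and the critical temperature, and it is not exact for $0<T\le(1-\gamma)T_G$.

## 1 Introduction

Spin glasses with a discontinuous transition are usually understood by comparison with Derrida's Random Energy Model (R.E.M.) [1], which freezes completely below its critical temperature. Two classical families approach it as a parameter $p$ grows. For the $p$-spin model Gardner [2] found that the corrections are exponentially small in $p$, and that the one-step solution becomes unstable at a second, much lower temperature. Rigorous results on that model include [3, 4]. For the $p$-state Potts glass the R.E.M. limit and a second transition were predicted by Gross, Kanter and Sompolinsky [5].

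The rate at which the Potts glass reaches its limit is less clear. Campellone [6] set up a finite-$p$ expansion, leaving the ferromagnetic order aside. His corrections contain a factor $p^{-4}$ times a $p$-dimensional integral whose growth with $p$ is not estimated. De Santis, Parisi and Ritort [7] solved the equations for the transition numerically up to $p=10^6$, and described the convergence as logarithmic.

The Parisi formula for the Potts glass was proved by Panchenko [8]. Bates and Sohn [9] reduced it to a scalar order parameter for the *balanced* model, in which all colours are equally populated. This is the precise form of neglecting the ferromagnetic order, and some such condition is necessary for large $p$ [10]. The high temperature phase is studied in [11, 12]. The leading order of the critical temperature also appears in the related problem of community detection [13, 14]. To my knowledge, neither the size of the corrections nor the extent of the one-step phase at large $p$ has been determined.

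Both are determined here for the balanced model. The convergence follows a power law with the small irrational exponent $3-2\sqrt2\approx0.17$, for the following reason. A single spin feels $p$ Gaussian fields, and the one-step weight raises one of them by $2\sqrt{\ln p}$ standard deviations. The other $p-1$ fields form a frozen R.E.M. whose extreme level is near $\sqrt{2\ln p}$. The corrections come from the event that the raised field falls back to that level, which has probability about
$$\exp\big[-\tfrac12(2-\sqrt2)^2\ln p\big]=p^{-(3-2\sqrt2)} .$$
This tail estimate is classical in information theory, where it gives the error exponent of orthogonal signals at half the capacity [15].

The paper is organised as follows. Section 2 recalls the model and states the results. Section 3 gives a test for the exactness of an ansatz, and section 4 solves the single-site problem. Section 5 locates the one-step saddle point and the critical temperature. Section 6 decides where that saddle point is exact, and section 7 computes the free energy.

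## 2 The Potts Model

The Hamiltonian is
$$\mathcal H=-\sum_{i<j}J_{ij}\,(p\,\delta_{\sigma_i\sigma_j}-1),\qquad \sigma_i\in\{1,\dots,p\},$$
where the $J_{ij}$ are independent centred Gaussian variables of variance $1/N$. The size $N$ is a multiple of $p$, and the partition function $Z$ is restricted to configurations with $N/p$ spins of each colour. The free energy
$$f(T)=-\lim_{N\to\infty}\frac TN\,E\ln Z$$
is concave and non-increasing in $T$. It extends continuously to $T=0$, where it is the ground state energy per spin. Set $\beta=1/T$ and
$$L=\ln p,\qquad T_0=\sqrt{\frac{p-1}{4L}},\qquad t=\frac T{T_0},\qquad B=\beta^2(p-1)=\frac{4L}{t^2},\qquad b=\beta\sqrt p .$$

Let $\mu$ be a finitely supported probability measure on $[0,1]$, and let $\zeta(r)=\mu([0,r])$. Let $\Phi$ be the Cole–Hopf solution on $[0,1]\times\mathbb R^p$ of
$$\partial_r\Phi+\frac{b^2}2\big(\Delta\Phi+\zeta(r)|\nabla\Phi|^2\big)=0,\qquad \Phi(1,x)=\ln\sum_{a=1}^pe^{x_a}.$$
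The functional
$$\mathcal P(\mu)=\Phi(0,0)-\frac{\beta^2}2\int_0^1\zeta(r)\,\big(1+(p-1)r\big)\,dr\tag{1}$$
extends continuously to all probability measures on $[0,1]$. The theorem of Bates and Sohn [9, Theorem 1.3 and (1.36)] states that
$$-\beta f(T)=\min_\mu\mathcal P(\mu).\tag{2}$$
In their notation the inverse temperature is $\beta p/\sqrt2$, and the field increments have covariance $\beta^2(pI-\mathbf 1\mathbf 1^{\mathsf T})\,dr$. Adding a common increment of variance $\beta^2dr$ makes the $p$ components independent. It raises $\Phi(0,0)$ by $\frac{\beta^2}2\int\zeta$, which is subtracted in (1).

The high temperature value is $\mathcal P(\delta_0)=L+B/4$. Balanced configurations satisfy $\sum_{i,j}(p\delta_{\sigma_i\sigma_j}-1)^2=N^2(p-1)$. Gaussian integration by parts then shows that $-\beta f-B/4$ is non-increasing in $\beta$, starting from $L$ at $\beta=0$. The critical temperature can therefore be defined by
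$$-\beta f=L+B/4\iff T\ge T_c .$$

The one-step ansatz with $q_0=0$ is $\mu_{m,q}=m\delta_0+(1-m)\delta_q$, where $0<m\le1$. Put $s=b\sqrt q$ and $y=ms$. With $z_1,\dots,z_p$ independent standard Gaussian variables, define $\eta$ by
$$E\Big(\sum_ae^{sz_a}\Big)^m=p\,e^{y^2/2-\eta}.\tag{3}$$
The Cole–Hopf formula gives
$$\mathcal P(m,q):=\mathcal P(\mu_{m,q})=\frac{L-\eta}m+\frac B4\big[m+(1-m)(1-q)^2\big].\tag{4}$$
This is the functional of [6, 7]. Setting $\eta=0$ and $q=1$ gives the R.E.M., for which $T_c=T_0$ and, below $T_0$, $m=t$ and $f=-\sqrt{(p-1)L}$.

The corrections are expressed through
$$\varepsilon_p=\frac{\Gamma(2-\sqrt2)}{\sqrt2-1}\;\frac{p^{-(3-2\sqrt2)}}{(4\pi\ln p)^{1/\sqrt2}},\qquad A(t)=\frac{\Gamma(1-t/\sqrt2)^{\sqrt2}}{\Gamma(2-t)},\qquad\rho=1-\frac1{\sqrt2}.$$

**Theorem 1.** *For the balanced model, as $p\to\infty$,*
$$T_c=T_0\Big[1+\frac{\varepsilon_p}{2\ln p}\big(A(1)+o(1)\big)\Big].\tag{5}$$
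*Moreover, uniformly in $0\le t\le1$,*
$$f(T)=-\sqrt{(p-1)\ln p}\;\Big[1-\frac{\varepsilon_p}{2\ln p}\big((1-t)A(t)+o(1)\big)\Big].\tag{6}$$

**Theorem 2.** *Let*
$$T_G=\tfrac43\,\rho\,\varepsilon_p\,T_0\ln p,$$
*and fix $0<\gamma<1$. The following holds for all sufficiently large $p$.*

*(a) If $(1+\gamma)T_G\le T<T_c$, every minimiser in (2) has the form $\mu_{m,q}$ with $0<m,q<1$. Uniformly in this range, as $p\to\infty$,*
$$m=(1+o(1))\,t,\qquad 1-q=(1+o(1))\,\rho\,t\,A(t)\,\varepsilon_p .\tag{7}$$

*(b) If $0<T\le(1-\gamma)T_G$, then $-\beta f(T)<\inf_{m,q}\mathcal P(m,q)$.*

Uniform statements will be proved along arbitrary sequences $(p,T)$ with $p\to\infty$, passing to subsequences when convenient.

## 3 The Optimality Condition

Fix a finitely supported $\mu$. The gradient $\nabla\Phi$ is a probability vector, and the higher spatial derivatives of $\Phi$ are bounded. With $\omega$ a standard Brownian motion in $\mathbb R^p$, define
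$$dX_r=b^2\zeta(r)\,v_r\,dr+b\,d\omega_r,\qquad X_0=0,\qquad v_r=\nabla\Phi(r,X_r).$$
Itô's formula gives $dv_r=b\,\nabla^2\Phi\,d\omega_r$, so $v$ is a martingale. Set
$$u(r)=\frac{p\,E|v_r|^2-1}{p-1},\qquad V(r)=\int_0^r\big(u(r')-r'\big)\,dr' .$$
Then $0=u(0)\le u<1$. Writing $\|\cdot\|$ for the Frobenius norm, one has
$$u'(r)=\frac p{p-1}\,b^2\,E\|\nabla^2\Phi(r,X_r)\|^2 .\tag{8}$$

The next lemma is the Potts version of a criterion known for Ising spins [16, 17]. The proof uses the stochastic control argument of Auffinger and Chen [16].

**Lemma 1.** *For every probability measure $\mu'$ on $[0,1]$,*
$$\mathcal P(\mu')-\mathcal P(\mu)\ge-\frac B2\int V\,d(\mu'-\mu).\tag{9}$$
*For finitely supported $\mu'$, the right side is the derivative of $\mathcal P$ at $\mu$ in the direction $\mu'-\mu$. For $\mu=\mu_{m,q}$ one has, with one-sided derivatives at the boundary,*
$$\partial_m\mathcal P=\frac B2V(q),\qquad\partial_q\mathcal P=-\frac B2(1-m)\big(u(q)-q\big).\tag{10}$$

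*Proof.* By continuity one may take $\mu'$ finitely supported. Let $\zeta'$ and $\Phi'$ be its distribution function and its solution. Put $X'_r=b^2\int_0^r\zeta'v+b\,\omega_r$. The drift of $\Phi'(r,X'_r)$ is
$$b^2\zeta'\big(v\cdot\nabla\Phi'-\tfrac12|\nabla\Phi'|^2\big)\le\tfrac12b^2\zeta'|v|^2 .$$
Hence
$$\Phi'(0,0)\ge E\,\Phi(1,X_1')-\frac{b^2}2\int_0^1\zeta'\,E|v_r|^2\,dr,$$
with equality when $\mu'=\mu$. Since $\Phi(1,\cdot)$ is convex and $v$ is a martingale,
$$E\,\Phi(1,X_1')-E\,\Phi(1,X_1)\ge E\,v_1\cdot(X_1'-X_1)=b^2\int_0^1(\zeta'-\zeta)\,E|v_r|^2\,dr .$$
Together with (1), these give
$$\mathcal P(\mu')-\mathcal P(\mu)\ge\frac B2\int_0^1(\zeta'-\zeta)\big(u(r)-r\big)\,dr,$$
which is (9) after an integration by parts.

Exchanging $\mu$ and $\mu'$ gives the same expression as an upper bound, with $u$ computed from $\mu'$. The function $u$ depends continuously on the positions and weights of the atoms, uniformly in $r$. The derivative formulae follow. ∎

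## 4 The Single-Site Random Energy Model

Take $\mu=\mu_{m,q}$ with $q>0$, and write
$$\psi(z)=\Big(\sum_ae^{sz_a}\Big)^m,\qquad\pi_a(z)=\frac{e^{sz_a}}{\sum_{a'}e^{sz_{a'}}}.$$
For a probability vector $v$ let
$$\Lambda(v)=\operatorname{diag}v-vv^{\mathsf T},\qquad\ell(v)=\operatorname{tr}\Lambda(v)=1-|v|^2 .$$
The matrix $\Lambda(v)$ is positive semidefinite, so $\|\Lambda(v)\|^2\le\ell(v)^2\le\ell(v)$.

Let $(W_\theta)_{0\le\theta\le1}$ be a standard Brownian motion in $\mathbb R^p$, and let $Q$ be its law tilted by $\psi(W_1)/E\psi(W_1)$. For $r=\theta q$ one has
$$\Phi(r,sz)=\frac1m\ln h_\theta(z)+\frac{b^2}2(1-q),\qquad h_\theta(z)=E\,\psi(z+W_{1-\theta}).$$
By Doob's transform, $(X_{\theta q})$ has the law of $(sW_\theta)$ under $Q$. Differentiating, and writing $\pi=\pi(W_1)$, one finds
$$v_r=E_Q[\pi\,|\,W_\theta],\qquad\nabla^2\Phi(r,X_r)=m\,\Lambda(v_r)+(1-m)\,E_Q[\Lambda(\pi)\,|\,W_\theta].\tag{11}$$

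Extend $Q$ by drawing a colour $C$ from $\pi$. Let $P_*$ be the law under which $C$ is uniform and $W$ has drift $y\,e_C$, where $e_a$ denotes a basis vector. Since $\psi\pi_a=e^{yz_a}\pi_a^{1-m}$, definition (3) gives
$$\frac{dQ}{dP_*}=e^\eta\,\pi_C^{1-m},\qquad e^{-\eta}=E_*\,\pi_C^{1-m}.\tag{12}$$
In particular $\eta\ge0$, and the total variation distance between $Q$ and $P_*$ is at most $\eta$.

Some rough bounds are needed first. Let
$$\operatorname{err}(y)=P\big(y+z_1<\max_{a\ge2}z_a\big).$$
Comparing both sides with the level $\sqrt{2L}$, or with the level $1.6\sqrt L$, gives
$$\operatorname{err}(y)\le\tfrac34\ \text{ if }y\ge\sqrt{2L},\qquad\operatorname{err}(y)\le2p^{-1/50}\ \text{ if }y\ge1.8\sqrt L .\tag{13}$$
From $\psi(z)\ge e^{y\max_az_a}$ it follows that
$$e^{-\eta}\ge1-\operatorname{err}(y).\tag{14}$$
By (11), $E\,\ell(v_r)$ is the least mean square error, under $Q$, in estimating $e_C$ from $W_\theta$. Guessing the largest coordinate and using (12), one gets
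$$E\,\ell(v_{\theta q})\le2e^\eta\operatorname{err}(y\sqrt\theta).\tag{15}$$

The sharp estimates are as follows. For $x\in\mathbb R$ write $w=1/(1+e^{-x})$ and $\pi^x=(w,1-w,0,\dots,0)$.

**Lemma 2.** *Let $p\to\infty$ with $0<m<1$, $m\to m_\infty\in[0,1]$ and $y=2\sqrt L+o(L^{-1/2})$. Then*
$$\eta\sim(1-m)\,A(m_\infty)\,\varepsilon_p,\qquad E_Q\,\ell(\pi)\sim\rho\,m\,A(m_\infty)\,\varepsilon_p .\tag{16}$$
*Suppose also that $m_\infty=0$. Let $F=F_p$ be symmetric functions on the simplex, Lipschitz for the $1$-norm uniformly in $p$, with $0\le F\le\ell$. Then*
$$E_QF(\pi)=\rho\,m\,\varepsilon_p\Big[\frac12\int_{\mathbb R}F(\pi^x)\,dx+o(1)\Big].\tag{17}$$

*Proof.* Let $n$ be the standard Gaussian density, and define $z_*>0$ by $p\,n(z_*)=z_*$. Then
$$z_*=\sqrt{2L}-\frac{\ln(4\pi L)+o(1)}{2\sqrt{2L}} .$$
Put $\kappa=\sqrt2-1$, $c=y-z_*$ and $\nu=c/s$. One has $c/z_*\to\kappa$, $\nu/m\to\rho$ and $c^2/2=\kappa^2L+\frac\kappa2\ln(4\pi L)+o(1)$. Therefore
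$$\Gamma(1-\kappa)\,\frac{n(c)}c\sim\varepsilon_p .\tag{18}$$
By symmetry one may condition $P_*$ on $C=1$, so that $W_1=(y+z_1,z_2,\dots,z_p)$.

*The frozen levels.* For $a\ge2$ let $Y_a=e^{z_*(z_a-z_*)}$. The mean density of these points on $(0,\infty)$ is
$$\frac{p-1}p\;Y^{-2}\exp\Big[-\frac{(\ln Y)^2}{2z_*^2}\Big].$$
It is bounded by $Y^{-2}$ and converges to it. As usual for the R.E.M. [18], the points therefore converge to a Poisson process of intensity $Y^{-2}dY$.

Let $R=\|Y\|_{s/z_*}$ be their norm with exponent $s/z_*$. This exponent tends to $\sqrt2/m_\infty$ and exceeds $4/3$ for large $p$. For every $\lambda>0$ the density bound gives
$$E\sum_aY_a^{4/3}\,1\{Y_a\le\lambda\}\le3\lambda^{1/3},\qquad P(R>\lambda)\le P(\|Y\|_{4/3}>\lambda)\le\frac4\lambda .$$
The first bound shows that small points are negligible, so $R$ converges in law to the corresponding norm of the Poisson process. The second shows that $R^{c/z_*}$ is uniformly integrable, because $\kappa<1$.

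If $\alpha=m_\infty/\sqrt2>0$, the Poisson sum $\sum Y^{1/\alpha}$ is a stable variable with Laplace transform $\exp[-\Gamma(1-\alpha)\lambda^\alpha]$. Its moment of order $\kappa\alpha=\rho m_\infty$ gives
$$E\,R^{c/z_*}\longrightarrow K:=\frac{\Gamma(1-\alpha)^\kappa\,\Gamma(1-\kappa)}{\Gamma(1-\rho m_\infty)} .$$
For $m_\infty=0$ the limit of $R$ is the largest Poisson point, and the same formula holds.

*The raised level.* Define $x$ by $\pi_1=w$. Then $x=s(c+z_1-z_*^{-1}\ln R)$. Given $z_2,\dots,z_p$, the density of $x$ is exactly
$$\frac{n(c)}s\;e^{\nu x}\,R^{c/z_*}\,e^{-D^2/2},\qquad D=\frac xs+\frac{\ln R}{z_*}.\tag{19}$$
Consider non-negative functions $G=G_p$ such that $x/s\to0$ in probability under the density proportional to $e^{\nu x}G(x)$. Since $\ln R$ is tight, (19) and uniform integrability imply
$$E_*G(x)\sim K\,\frac{n(c)}s\int e^{\nu x}G(x)\,dx .\tag{20}$$

Take first $G_1=w^{1-m}(1-w)$. Changing the variable to $w$ gives
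$$I:=\int e^{\nu x}G_1\,dx=\frac{\Gamma(1-m+\nu)\,\Gamma(1-\nu)}{\Gamma(2-m)} .$$
Under the normalised density, $w$ has a Beta law whose two parameters have positive limits. So $x$ is tight, and (20) applies because $s\to\infty$. Moreover $1-m+\nu\to1-\alpha$, so
$$KI\to\Gamma(1-\kappa)\,A(m_\infty).$$

Take next $G_2=1-w^{1-m}=(1-m)\int_x^\infty G_1$. Its integral against $e^{\nu x}$ is $(1-m)I/\nu$. Under the normalised density, $x$ is the previous tight variable minus an independent exponential variable of mean $1/\nu$. Since $\nu s=c\to\infty$, (20) applies again.

By (12), $1-e^{-\eta}=E_*G_2$ and $E_Q\,\ell(\pi)=E_Q(1-\pi_C)=e^\eta E_*G_1$. With (18), this proves (16).

*The case $m_\infty=0$.* Let $Y_{(1)}>Y_{(2)}>\cdots$ be the ordered points. Now $s/z_*\to\infty$, so
$$\sum_{j\ge2}\Big(\frac{Y_{(j)}}{Y_{(1)}}\Big)^{s/z_*}\le\Big(\frac{Y_{(2)}}{Y_{(1)}}\Big)^{s/z_*-4/3}\Big(\frac{\|Y\|_{4/3}}{Y_{(1)}}\Big)^{4/3}\longrightarrow0$$
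in probability. One colour thus carries almost all of the weight $1-w$. For each fixed $x$ it follows that $F(\pi)-F(\pi^x)\to0$ in probability.

Insert (19) into $E_QF=e^\eta E_*[w^{1-m}F]$. Since $F\le\ell\le2(1-w)$, one has $e^{\nu x}w^{1-m}F\le2e^{-|x|/2}$ for large $p$. Dominated convergence and uniform integrability give
$$E_QF=K\,\frac{n(c)}s\Big[\int w\,F(\pi^x)\,dx+o(1)\Big].$$
The prefactor is asymptotic to $\rho m\varepsilon_p$. The symmetry $x\to-x$ allows $w$ to be replaced by $1/2$, which gives (17). ∎

## 5 The Saddle Point

In this section $0<t\le1+\varepsilon_p$. The functional (4) is first minimised on the strip $\mathcal S=(0,1]\times[0.9,1]$.

**Lemma 3.** *For large $p$ the minimum of $\mathcal P$ on $\mathcal S$ is attained, and it is smaller than $\mathcal P(\delta_q)$ for all $q\ge0.9$. Every minimiser satisfies $m/t=1+O(p^{-1/100})$. If $m<1$, then also*
$$q<1,\qquad u(q)=q,\qquad V(q)=0,\qquad1-q=O(p^{-1/50}),\qquad y=2\sqrt L\,\big(1+O(p^{-1/100})\big).$$
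*These estimates are uniform in $t$.*

*Proof.* Put $\lambda=m/t$ and $\bar q=qp/(p-1)$, so that $y=2\lambda\sqrt{L\bar q}$. From (4) and $\eta\ge0$,
$$\frac tL\,\mathcal P(m,q)\ge\frac{1-\eta/L}\lambda+\lambda,\qquad\frac tL\,\mathcal P\big(\min(t,1),1\big)\le2+\varepsilon_p^2 .\tag{21}$$

Suppose $y\le\sqrt{2L}$, that is, $\lambda\le1/\sqrt{2\bar q}$. Jensen's inequality in (3) gives
$$L-\eta+\frac{y^2}2\ge y\,E\max_az_a=(1-o(1))\,y\sqrt{2L}.$$
Hence, for large $p$,
$$\frac tL\,\mathcal P\ge2\sqrt{2\bar q}-\lambda(2\bar q-1)-o(1)\ge\sqrt{2\bar q}+\frac1{\sqrt{2\bar q}}-o(1)>2.08 .$$
This bound passes to the limit $m\to0$, which is $\mathcal P(\delta_q)$. So the minimum is attained, and every minimiser has $y>\sqrt{2L}$.

At a minimiser, (13) and (14) give $\eta\le\ln4$, and (21) forces $\lambda\to1$. Since $q\ge0.9$, it follows that $y\ge1.8\sqrt L$ and $\eta=O(p^{-1/50})$. Using (21) again gives $\lambda=1+O(p^{-1/100})$.

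By (15), $0<1-u(q)=O(p^{-1/50})$. If $m<1$, then (10) would give $\partial_q\mathcal P<0$ at a minimiser with $q=0.9$, and $\partial_q\mathcal P>0$ at one with $q=1$. Both are impossible. The minimiser is therefore interior, and (10) gives $u(q)=q$ and $V(q)=0$. The estimates on $q$ and $y$ follow. ∎

The next lemma deals with the overlaps outside the strip.

**Lemma 4.** *Let $p\to\infty$ with $0<m\le1$, $q\to1$ and $y^2/L\to4$. For large $p$, the function $V$ of $\mu_{m,q}$ is negative on $(0,0.9]$.*

*Proof.* Consider first $r=\theta q$ with $\theta\le0.1$. Regard $v_r$ as a function of $z=W_\theta$. Its components are $v^a=h^a/h_\theta$, where $h^a(z)=E(\psi\pi_a)(z+W_{1-\theta})$. By (11), the matrix $\nabla_zv=s\nabla^2\Phi$ has zero row sums and non-positive off-diagonal entries. Hence
$$\|\nabla_zv\|^2\le2\sum_a(\partial_av^a)^2,\qquad0\le\partial_av^a\le\frac{\partial_ah^a}{h_\theta}.$$
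Gaussian integration by parts and $0\le\psi\pi_a\le e^{yz_a}$ give
$$\partial_ah^a\le(y+2)\,e^{yz_a+y^2(1-\theta)/2}.$$

The function $h_\theta$ is convex and symmetric, and $y\sqrt{1-\theta}\ge1.8\sqrt L$. Let $\bar z$ be the mean of the coordinates of $z$. Then (3), (13) and (14) give
$$h_\theta(z)\ge h_\theta(\bar z\mathbf 1)=e^{y\bar z}h_\theta(0)\ge\tfrac12\,p\,e^{y\bar z+y^2(1-\theta)/2}.$$
Under $Q$, the law of $W_\theta$ has density $h_\theta/h_0(0)$ with respect to its Gaussian law. Under that Gaussian law, $2z_a-\bar z$ has variance at most $4\theta$. Therefore
$$E_Q\|\nabla_zv\|^2\le\frac{8(y+2)^2}p\,e^{3y^2\theta/2}\le p^{-0.4+o(1)} .$$
By (8), $u'\le1/2$ on $[0,0.09]$ for large $p$. So $V(r)\le-r^2/4$ on that interval.

Now fix $0<r<1/2$. Under $P_*$, the conditional law of $C$ given $W_\theta$ is $v_*^a\propto e^{yW^a_\theta}$, and the least mean square error is $1-E_*v_*^C$. The squared error is at most $2$, so (12) implies
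$$u(r)\le E|v_r|^2\le E_*\,v_*^C+2\eta .$$
In $P_*$-probability,
$$W^C_\theta/\sqrt L\to2r,\qquad\max_{a\ne C}W^a_\theta/\sqrt L\to\sqrt{2r}>2r .$$
Thus $u(r)\to0$, and $\int_0^{1/2}u\to0$ by bounded convergence. Since $u\le1$,
$$V(r)\le o(1)+(r-\tfrac12)_+-\tfrac12r^2\le o(1)-0.004$$
uniformly on $[0.09,0.9]$. ∎

**Lemma 5.** *For large $p$ and $t\le1+\varepsilon_p$, one has $T<T_c$ if and only if $\min_{\mathcal S}\mathcal P<L+B/4$.*

*Proof.* If the minimum is smaller than $L+B/4$, then $T<T_c$ by (2). Otherwise every point $(1,r)$ of $\mathcal S$ is a minimiser, since all these points represent $\delta_0$. By (10), the function $V$ of $\delta_0$ is then non-positive on $[0.9,1]$. Lemma 3 gives $t\to1$, so Lemma 4 applies with $(m,q)=(1,1)$. Thus $V\le0$ on $[0,1]$, and $\delta_0$ is optimal by (9). ∎

*Proof of (5).* For $m<1$, equation (4) can be written as
$$\mathcal P(m,q)-L-\frac B4=\frac{1-m}m\Big[L-\frac\eta{1-m}-\frac L{t^2}\,m\,q(2-q)\Big].$$
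Fix $\chi>0$ and take $t=1+\chi\varepsilon_p/(2L)$, so that $L/t^2=L-(\chi+o(1))\varepsilon_p$.

At $(m,q)=(1-1/p,1)$, Lemma 2 shows that the bracket equals $(\chi-A(1)+o(1))\varepsilon_p$. If $\chi<A(1)$ it is negative, and so $T<T_c$.

Conversely, suppose $T<T_c$. By Lemma 5, a minimiser on $\mathcal S$ has $m<1$ and a negative bracket. By Lemmas 2 and 3, that bracket is at least $(\chi-A(1)+o(1))\varepsilon_p$. For large $p$ this is impossible if $\chi>A(1)$. ∎

## 6 The Gardner Temperature

Let $T<T_c$. By (5), $t\le1+\varepsilon_p$ for large $p$. Let $(m,q)$ minimise $\mathcal P$ on $\mathcal S$, and pass to a subsequence along which $m\to m_\infty$. Lemma 5 gives $m<1$, so Lemmas 2, 3 and 4 all apply. In particular,
$$V(0)=V(q)=V'(q)=0,\qquad V<0\ \text{ on }(0,0.9].\tag{22}$$
It remains to find the sign of $V''=u'-1$ on $[0.9,1]$.

**Overlaps below $q$.** Let $0.9\le r\le q$. Apply the triangle inequality and the conditional Jensen inequality to (8) and (11). This gives
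$$\sqrt{u'(r)}\le\sqrt{u'(q)}+bm\sqrt{\tfrac p{p-1}\,E\,\ell(v_r)}=\sqrt{u'(q)}+o(1),\tag{23}$$
because $bm=O(\sqrt L)$ and, by (15), $E\,\ell(v_r)=O(p^{-1/50})$.

**Overlaps above $q$.** For $r\ge q$ one has $\Phi(r,x)=\ln\sum_ae^{x_a}+b^2(1-r)/2$. Put $\tau=b^2(r-q)$ and $M_a=e^{\sqrt\tau z_a-\tau/2}$, with new standard Gaussian variables $z_a$. Given $v_q=\pi$, the vector $v_r$ is proportional to $(\pi_aM_a)_a$, with the law of $M$ tilted by $\sum_a\pi_aM_a$. Hence
$$u'(r)=\frac p{p-1}\,b^2\,E_QF_\tau(\pi),\qquad F_\tau(\pi)=E\,H(\pi_1M_1,\dots,\pi_pM_p).\tag{24}$$
Here, with $S_j=\sum_ax_a^j$,
$$H(x)=S_1\,\|\Lambda(x/S_1)\|^2=\frac{S_2}{S_1}-\frac{2S_3}{S_1^2}+\frac{S_2^2}{S_1^3}.$$
The partial derivatives of $H$ on the positive orthant are bounded by $20$. So $F_\tau$ is Lipschitz for the $1$-norm, uniformly in $p$ and $\tau$. Also, since $\ell$ is concave,
$$0\le F_\tau(\pi)\le E[\ell(v_r)\,|\,v_q=\pi]\le\ell(\pi).$$

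If $m_\infty>0$, then $b^2=O(L)$, and (16) gives
$$\sup_{[q,1]}u'=O(L\varepsilon_p)\longrightarrow0 .\tag{25}$$

If $m_\infty=0$, then (17) reduces (24) to two colours. With $k(x)=2\cosh(x/2)$,
$$H(x_1,x_2,0,\dots,0)=4\sqrt{x_1x_2}\;k\big(\ln(x_1/x_2)\big)^{-3}.$$
The variables $M_1M_2$ and $M_1/M_2$ are independent, so
$$F_\tau(\pi^x)=4e^{-\tau/4}\,k(x)^{-1}\,E\,k(x+\sqrt{2\tau}\,z_1)^{-3}.$$
Hölder's inequality, with exponents $4$ and $4/3$, yields
$$\int F_\tau(\pi^x)\,dx\le4\int k(x)^{-4}dx=4\int_0^1w(1-w)\,dw=\frac23,$$
with equality at $\tau=0$. Note that $\frac13b^2\rho m\varepsilon_p\sim T_G/T$. Apply (17) once at $\tau=0$ and once at the value of $\tau$ that maximises (24). The result is
$$u'(q)\sim\sup_{[q,1]}u'\sim\frac{T_G}T .\tag{26}$$

*Proof of Theorem 2(a).* Let $T\ge(1+\gamma)T_G$. By (23), (25) and (26), $u'<1$ on $[0.9,1]$ for large $p$. So $V$ is strictly concave there, and (22) shows that $V<0$ everywhere except at $0$ and $q$.

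By (9), $\mu_{m,q}$ is a minimiser in (2), and every minimiser is supported on $\{0,q\}$. The measure $\delta_q$ is excluded by Lemma 3, and $\delta_0$ is excluded because $T<T_c$. Every minimiser is therefore a minimiser on $\mathcal S$ with $m<1$. Finally
$$1-q=1-u(q)=\frac p{p-1}\,E_Q\,\ell(\pi),$$
so (7) follows from Lemma 3 and (16). ∎

*Proof of Theorem 2(b).* Let $T\le(1-\gamma)T_G$. Since $T_G/T_0\to0$, one has $m_\infty=0$, and (26) gives $u'(q)>1$ for large $p$. The function $u'$ is continuous and $q<1$. By (22), $V(r)>0$ for some $r$ slightly larger than $q$. Lemma 1 shows that moving a small mass to $r$ lowers $\mathcal P$. Hence $-\beta f<\mathcal P(m,q)$.

No other one-step measure does better than $\mu_{m,q}$. On $\mathcal S$ this holds by definition. For $q'<0.9$, (9) and (22) give
$$\mathcal P(m',q')\ge\mathcal P(m,q)-\frac B2(1-m')V(q')\ge\mathcal P(m,q).\qquad∎$$

## 7 The Free Energy

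*Proof of (6).* Note that $\sqrt{(p-1)L}=2LT_0$. Define
$$g_p(t)=\frac{f(tT_0)+2LT_0}{T_0\,\varepsilon_p},\qquad g(t)=(1-t)A(t).$$
The claim is that $g_p\to g$ uniformly on $[0,1]$.

Fix $0<t_1<1/2$ and let $t_1\le t\le1$. For large $p$, Theorem 2(a) applies, so $f=-T_0\,t\,\mathcal P(m,q)$ at the minimiser. Comparison with the point $(t,1)$, together with (16), gives
$$t\,\mathcal P(m,q)\le t\,\mathcal P(t,1)=2L-\big(g(t)+o(1)\big)\varepsilon_p .$$
At $t=1$ this holds because $\eta=0$. In the other direction, apply the inequality of arithmetic and geometric means to (4), and use (16) at the minimiser:
$$t\,\mathcal P(m,q)\ge2\sqrt{L(L-\eta)}=2L-\big(g(t)+o(1)\big)\varepsilon_p .$$
So $g_p\to g$ uniformly on $[t_1,1]$.

The function $g_p$ is concave and non-increasing. For $0\le t\le t_1$ it follows that
$$g_p(t_1)\le g_p(t)\le g_p(0)\le2g_p(t_1)-g_p(2t_1).$$
Let $p\to\infty$ and then $t_1\to0$. Since $g$ is continuous at $0$, the proof of Theorem 1 is complete. ∎

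## 8 Conclusion

The first corrections to the R.E.M. limit of the balanced Potts glass are all governed by $\varepsilon_p$. By (5), the entropy per spin left at the transition, $L-(p-1)/(4T_c^2)$, is asymptotic to $A(1)\varepsilon_p\approx4.88\,\varepsilon_p$. At $p=10^6$, the leading term of (7) still gives $1-q\approx0.013$ at $T_c$. So slow a power law is hard to distinguish numerically from the logarithmic convergence reported in [7].

The constraint on the colours can be replaced by an antiferromagnetic mean $J_0/N$ of the couplings. For $J_0=-p/(2T)$, the extra term is the self-overlap correction up to a constant, and Chen [19] proved that (2) then holds for the sum over all configurations. This term only penalises unbalanced configurations, so the same is true for every $J_0\le-p/(2T)$. For the value $J_0=(4-p)/2$ used in [7], this covers all $T\ge p/(p-4)$. For large $p$ that range contains both $T_G$ and $T_c$.

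The case $T=0$ of (6) has a combinatorial meaning. Sen [20] showed that the maximum $p$-cut of a random graph of large degree $d$ has $\frac d2(1-\frac1p)+\sqrt d\,|f(0)|/p+o(\sqrt d)$ edges per vertex. By Theorem 1, the coefficient of $\sqrt d$ falls short of its first moment value $\sqrt{(p-1)\ln p}/p$ by the fraction $(1+o(1))\,\varepsilon_p/(2\ln p)$ as $p\to\infty$.

The proofs give no explicit threshold for $p$. They locate the end of the one-step phase only up to a factor $1+o(1)$, and they do not describe the order parameter below it.
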